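\documentclass[a4paper,11pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\od}{^{\rm od}}
\newcommand{\ev}{^{\rm ev}}

\begin{document}

\title{When Does an Euler--Bernoulli Design Stabilize a Simply Supported Timoshenko Beam with a Damped Attached Mass?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A simply supported beam is driven and damped only through a spring-mass actuator, whose position satisfies a Diophantine condition valid almost everywhere.
The loop is closed by an arbitrary finite-dimensional, strictly proper, linear time-invariant controller that reads displacements and curvatures at finitely many points.
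We study whether stability of the Euler--Bernoulli loop carries over to the Timoshenko model with relative thickness $h$ and wave speed ratio $\sigma>1$, the decoupled pure-shear mode being removed.
The answer depends on one explicit index $\nu\in\{1,3,5,\dots,\infty\}$ of the controller.
If $\nu\le3$, then for every $h>0$ and almost every $\sigma$ the Timoshenko loop has infinitely many unstable modes.
If $5\le\nu<\infty$, it is unstable for an open dense set of $\sigma$, and the values of $\sigma$ with infinitely many unstable modes form a set of Hausdorff dimension $2/(\nu-1)$.
Nevertheless, if such a controller stabilizes the Euler--Bernoulli model, then it stabilizes the Timoshenko model for all $\sigma$ in a given compact interval outside a set of measure $O(h^{2\nu-4-\epsilon})$.
If $\nu=\infty$, a stabilizing Euler--Bernoulli design fails, for small $h$, at no more than countably many points of the interval.
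\end{abstract}

\section{Introduction}

Controllers for slender beams are commonly designed on the Euler--Bernoulli model.
The Timoshenko model adds shear deformation and rotary inertia.
These effects barely move the low eigenfrequencies, but they create a second family of frequencies~\cite{TNC1953}, and double eigenvalues become possible~\cite{GM1997}.

For a simply supported beam with a damped spring-mass actuator, Zuyev and Kalosha~\cite{ZK2025} computed the transfer functions of both models, with displacement and curvature outputs, and found close numerical agreement at low frequencies.
They named high-frequency analysis, non-collocated sensors and control design as the next problems.
Their subsequent paper~\cite{ZK2026} deals with reduced-order Timoshenko models.
The question behind such a comparison is whether a controller that works on one model also works on the other.

Destabilization by neglected modes is known as spillover~\cite{B1978}; see~\cite{SF2023} for a recent treatment of the Euler--Bernoulli beam with distributed damping.
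The closest result to ours is due to Guiver and Opmeer~\cite{GO2010}.
They proved that a particular non-dissipative boundary feedback, which stabilizes an Euler--Bernoulli beam, destabilizes the Rayleigh and Timoshenko beams.
For controllability, the limit of large shear stiffness was studied in~\cite{AZ2008}, and arithmetic properties of the wave speed ratio appear in~\cite{ACGW2019}.
In finite dimensions, systems with a multiple frequency are known to be destabilized by small positional forces~\cite{UB2020}.
We are not aware of an earlier result that classifies a whole class of dynamic controllers by their behavior under the change of the beam model.

This paper gives such a classification for the system of~\cite{ZK2025}, under a Diophantine condition on the actuator position.
It covers all finite-dimensional strictly proper linear controllers, stable or not, with finitely many point sensors of displacement and curvature.
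Section~\ref{sec:model} describes the closed loop and defines the roll-off index $\nu$ of a controller.
Section~\ref{sec:unstable} constructs unstable modes near the crossings of the two frequency families.
Section~\ref{sec:criterion} derives a stability criterion, which is verified for slender beams in Section~\ref{sec:stable}.
The main result is Theorem~\ref{th:main} in Section~\ref{sec:compare}.
It shows that, on a compact interval of wave speed ratios $\sigma>1$, a controller stabilizing the Euler--Bernoulli model stabilizes the slender Timoshenko model (without its pure-shear mode)
\begin{itemize}
\item at most on a set of measure zero, if $\nu\le3$;
\item on a nowhere dense set whose relative measure tends to one as the thickness tends to zero, if $5\le\nu<\infty$;
\item everywhere outside a countable set, if $\nu=\infty$.
\end{itemize}
All three cases occur.
For example, if the curvature at the actuator is fed back with a small gain through an all-pole low-pass filter, then orders one to three give the first case and all higher orders give the second.

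The main difficulty is that the local damper provides no uniform stability margin, and the two frequency families can come arbitrarily close to each other.
We split the controller into two parts according to parity in the Laplace variable.
The even part is absorbed into a new energy, in the spirit of the multipliers of passivity theory.
The odd part determines the width of an instability interval next to a crossing.
These intervals are then removed from the parameter range, as is customary in small divisor problems, or counted by the methods of metric Diophantine approximation.

\section{Analytic Modeling of the Closed-Loop System}\label{sec:model}

Let $\ell$, $\rho$, $I_\rho$, $EI$ and $K$ be the length, linear density, rotary inertia, bending stiffness and shear stiffness of the beam. Put
\[
a=\frac{\pi^2EI}{K\ell^2},\qquad b=\frac{\pi^2I_\rho}{\rho\ell^2},\qquad h=\sqrt{a+b},\qquad \sigma=\sqrt{a/b}.
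\]
We use $h>0$ and $\sigma>1$ as independent parameters.
The first measures the relative thickness, and the second is the ratio of the two wave speeds.
The beam considered in~\cite{ZK2025} has $h\approx2.9\cdot10^{-3}$ and $\sigma\approx1.8$.
In units with $\ell=\pi$ and $\rho=EI=1$, the Timoshenko model of~\cite{ZK2025} takes the form
\begin{equation}\label{eq:TB}
\begin{gathered}
\ddot w=a^{-1}(w'-\psi)'+f\,\delta_{\xi_0},\qquad b\,\ddot\psi=\psi''+a^{-1}(w'-\psi),\qquad w=\psi'=0\ \text{ at }x=0,\pi,\\
m\ddot w_0+d\dot w_0+\varkappa w_0=u-f,\qquad w_0(t)=w(\xi_0,t).
\end{gathered}
\end{equation}
Here $u$ is the control, $f$ is the force exerted by the body on the beam at $\xi_0\in(0,\pi)$, and $m,d,\varkappa>0$.
In the Euler--Bernoulli model, the first line is replaced by $\ddot w+w^{(4)}=f\delta_{\xi_0}$, $\psi=w'$, with the same boundary conditions.

The mean value of $\psi$ in~\eqref{eq:TB} oscillates freely with frequency $(ab)^{-1/2}$.
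This pure-shear mode, discussed in~\cite{ZK2026}, is decoupled from the input, from the outputs below and from the rest of the motion.
We remove it by requiring $\int_0^\pi\psi\,{\rm d}x=0$.

Let $\xi_0,\xi_1,\dots,\xi_L$, $L\ge0$, be distinct points of $(0,\pi)$.
The output $y$ consists of the displacements $w(\xi_l,t)$ and the curvatures $\psi'(\xi_l,t)$.
The controller is
\begin{equation}\label{eq:ctrl}
\dot z=A_cz+B_cy,\qquad u=C_cz,
\end{equation}
with real matrices.
Its transfer functions from $w(\xi_l,\cdot)$ and $\psi'(\xi_l,\cdot)$ to $u$ are denoted by $P_l(s)$ and $Q_l(s)$. Any of them may vanish.
The controller, the points $\xi_l$ and the dimensionless constants $m,d,\varkappa$ are fixed, so all pairs $(h,\sigma)$ share the same Euler--Bernoulli loop.

For a function $G(s)$, we write $G\ev(s)$ and $G\od(s)$ for $\frac12(G(s)\pm G(-s))$. Set
\[
Z(s)=ms^2+ds+\varkappa,\qquad Z_0(s)=Z(s)-P_0(s).
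\]
The \emph{roll-off index} $\nu$ is the largest odd integer such that, as $s\to\infty$,
\begin{equation}\label{eq:nu}
(P_l/Z_0)\od=O(s^{-\nu}),\quad 1\le l\le L,\qquad (s^2Q_l/Z_0)\od=O(s^{-\nu}),\quad 0\le l\le L.
\end{equation}
Strict properness gives $\nu\ge1$. If all these odd parts vanish identically, we set $\nu=\infty$.

If $\xi_0/\pi$ is rational, both models have undamped modes that no controller can reach.
Throughout the paper, we put $t_l(n)=\sin n\xi_l/\sin n\xi_0$ and $T_n=\max_l|t_l(n)|\ge1$, and assume that
\begin{equation}\label{eq:A}
\xi_0/\pi\notin\mathbb Q,\qquad \sum_{n\le N}T_n=O(N^{1+\epsilon})\quad\text{for every }\epsilon>0.
\end{equation}
For $L=0$, only irrationality is required.
For arbitrary sensor positions, \eqref{eq:A} holds whenever $\xi_0/\pi$ has irrationality exponent $2$, hence for almost every $\xi_0$.
Indeed, the points $n\xi_0/\pi$ modulo $1$, $0\le n\le N$, are then $c_\epsilon N^{-1-\epsilon}$-separated, so $\sum_{n\le N}|\sin n\xi_0|^{-1}=O(N^{1+\epsilon}\log N)$.

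\paragraph{Modes of the bare beam.}
Fix a compact interval $J\subset(1,\infty)$ and $h_1>0$, and let $\sigma\in J$, $0<h\le h_1$.
Unless stated otherwise, positive constants $c,C$ and the constants in $O(\cdot)$ and $\asymp$ are uniform in these parameters.

For $n\ge1$, let $\lambda_n^\pm=(\omega_n^\pm)^2$ be the roots of
\begin{equation}\label{eq:disp}
(n^2-a\lambda)(n^2-b\lambda)=\lambda,\quad\text{that is,}\quad ab\lambda^2-S_n\lambda+n^4=0,\quad S_n=1+h^2n^2.
\end{equation}
They satisfy $0<\lambda_n^-<n^2/a<n^2/b<\lambda_n^+$.
We label the modes by $j=(n,\pm)$. In a formula containing $j$, the letter $n$ denotes its first component. Put
\[
\mu_j=a\lambda_j-n^2,\qquad \theta_j=\frac{2}{\pi}\Big(1+\frac{b\mu_j^2}{n^2}\Big)^{-1},\qquad \beta_j=\sqrt{\theta_j}\,\sin n\xi_0\ne0 .
\]
By Vieta's formulas, $\mu_n^+\mu_n^-=-n^2/b$.
Hence the eigenfunctions $(w,\psi)=\sqrt{\theta_j}\,(\sin nx,-\frac{\mu_j}n\cos nx)$ form an orthonormal basis for the norm $(\int|w|^2+b|\psi|^2)^{1/2}$.

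Vieta's formulas also give $\lambda_n^+\asymp S_n/(ab)$ and $n^4/S_n\le\lambda_n^-\le2n^4/S_n$.
Let $g=\frac14(1+h_1^2)^{-1/2}$.
The number $\lambda_n^-/n^2$ is the smaller root of $ab\,t^2-(h^2+n^{-2})t+1$, so it increases with $n$.
Therefore $\omega_{n+1}^--\omega_n^-\ge\omega_1^-\ge4g$.
The discriminant $1+2h^2n^2+(a-b)^2n^4$ of~\eqref{eq:disp} increases with $n$, so $\lambda_{n+1}^+-\lambda_n^+\ge h^2(2n+1)/(2ab)$.
Dividing by $\omega_{n+1}^++\omega_n^+\le2(n+1)\sqrt{S_1/(ab)}$ and using $h^2\ge2\sqrt{ab}$, we get $\omega_{n+1}^+-\omega_n^+\ge3g$.

Next, $-\mu_n^-=\lambda_n^-/(n^2-b\lambda_n^-)$.
The denominator exceeds each of the numbers $|\mu_n^-|$, $(1-\sigma^{-2})n^2$ and $(a-b)\lambda_n^-$. Thus
\[
|\mu_n^-|\le\min\big\{\omega_n^-,\ C\lambda_n^-/n^2,\ (a-b)^{-1}\big\}.
\]
On the second branch, $\theta_n^+(\mu_n^+)^2\le n^2/b\le\lambda_n^+$ and $\theta_n^+\mu_n^+\le|\mu_n^-|$, while
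\[
0<\mu_n^+-(a-b)\lambda_n^+=b\lambda_n^+-n^2=\lambda_n^+/\mu_n^+\le(a-b)^{-1}.
\]
Finally, $ab=h^4\sigma^2/(1+\sigma^2)^2$, and differentiating~\eqref{eq:disp} at fixed $h$ gives
\[
\partial_\sigma\lambda_n^\pm=\pm\frac{2(\sigma^2-1)}{\sigma(\sigma^2+1)}\,\frac{(\lambda_n^\pm)^2}{\lambda_n^+-\lambda_n^-},\qquad\text{where }\lambda_n^-<\sigma^{-2}\lambda_n^+ .
\]
These relations prove the following statement.

\begin{proposition}\label{pr:modes}
For $\sigma\in J$ and $0<h\le h_1$, the following properties hold.
\begin{enumerate}
\item[\rm(a)] $\omega_n^-\asymp n^2/(1+hn)$, $\ \omega_n^+\asymp(n+1/h)/h$, $\ \omega_{n+1}^\pm-\omega_n^\pm\ge3g$, and $\omega_n^\pm\ge3gn$.
\item[\rm(b)] $|\mu_j|\le C\lambda_j$, $\ \sqrt{\theta_j}(1+|\mu_j|)\le C\omega_j$, $\ \theta_j(1+|\mu_j|)\le C\lambda_j/n^2$, and $\theta_n^-\ge1/\pi$.
\item[\rm(c)] $\partial_\sigma\lambda_n^+\asymp\lambda_n^+$ and $-C\lambda_n^-\le\partial_\sigma\lambda_n^-\le0$.
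\item[\rm(d)] For fixed $h$, the quantities $\mu_n^-$, $\ \theta_j\mu_j$, $\ n^2\theta_n^+$, $\ \lambda_n^--n^2/a$, $\ \lambda_n^+-n^2/b$ and $\mu_n^+-(a-b)\lambda_n^+$ are bounded.
\item[\rm(e)] For fixed $n$ and $h\to0$, we have $(\lambda_n^-,\mu_n^-,\theta_n^-)\to(n^4,-n^2,2/\pi)$ and $\theta_n^+(1+\mu_n^+)/\lambda_n^+\to0$, uniformly on $J$.
\end{enumerate}
\end{proposition}

The Euler--Bernoulli beam has a single branch, with $(\lambda_n,\mu_n,\theta_n)=(n^4,-n^2,2/\pi)$.
It also satisfies (b), and the rest of this section applies to both models.

\paragraph{State space form.}
In modal coordinates, the beam equations read $\ddot q_j+\lambda_jq_j=\beta_jf$, and
\[
w_0=\sum_j\beta_jq_j,\qquad w(\xi_l)=\sum_jt_l(n)\beta_jq_j,\qquad \psi'(\xi_l)=\sum_j\mu_jt_l(n)\beta_jq_j .
\]
We will often use the inequality $T_n|\beta_j|\le\sqrt{\theta_j}$.
The energy space consists of the triples $\phi=(q,p,v)$ with finite norm
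\[
\|\phi\|^2=\sum_j(\lambda_j|q_j|^2+|p_j|^2)+m|v|^2+\varkappa|w_0|^2 .
\]
The plant is $\dot\phi=A\phi+Bu$, $y=Y\phi$, where
\[
A\phi=\big(p,\ (\beta_jf-\lambda_jq_j)_j,\ -(f+dv+\varkappa w_0)/m\big),\qquad Bu=(0,0,u/m).
\]
The domain $D(A)$ is defined by the conditions $(\omega_jp_j)\in\ell^2$, $v=\sum\beta_jp_j$, and $(\beta_jf-\lambda_jq_j)\in\ell^2$ for some $f\in\mathbb C$.
This $f$ is unique because $(\beta_j)\notin\ell^2$.

We have $\Re\langle A\phi,\phi\rangle=-d|v|^2$.
The equation $A\phi=(q^0,p^0,v^0)$ is solved by $p=q^0$, $q_j=(\beta_jf-p_j^0)/\lambda_j$, where $f$ satisfies a scalar equation with the coefficient $1+\varkappa\sum\beta_j^2/\lambda_j>0$.
Hence $A$ has a compact inverse and generates a contraction semigroup. By (b), $YA^{-1}$ is bounded.

Denote by $\mathcal A$ the closed-loop operator, defined on the pairs $(\phi,z)$ with $\phi\in D(A)$.
With $\Pi=B_cYA^{-1}$, the variable $z_1=z-\Pi\phi$ satisfies
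\begin{equation}\label{eq:z1}
\dot z_1=A_cz-\Pi Bu .
\end{equation}
Thus $\mathcal A$ is similar to a bounded perturbation of ${\rm diag}(A,0)$.
It generates a $C_0$-semigroup and has compact resolvent.
We call the loop \emph{asymptotically stable} if this semigroup is bounded and all its trajectories tend to zero.
An eigenvalue is called \emph{unstable} if its real part is positive.

Consider the equation $(s-\mathcal A)(\phi,z)=(\phi^0,z^0)$ for $|s|\ge\|A_c\|+1$, and denote the norm of its right-hand side by $X$.
A superscript $0$ marks quantities evaluated at $\phi^0$. Then $v=sw_0-w_0^0$ and
\begin{gather}
(s^2+\lambda_j)q_j=\beta_jf+sq_j^0+p_j^0,\qquad f+Zw_0=u+(ms+d)w_0^0+mv^0,\label{eq:res1}\\
u=P_0w_0+Z_0\sum_je_j(s)\beta_jq_j+O(X/|s|),\label{eq:res2}
\end{gather}
where
\[
e_j(s)=\frac1{Z_0(s)}\Big(\sum_{l=1}^LP_l(s)t_l(n)+\mu_j\sum_{l=0}^LQ_l(s)t_l(n)\Big).
\]
Taking $X=0$, $f=1$ and $q_j=\beta_j/(s^2+\lambda_j)$, we see that a number $s\ne\pm i\omega_j$ of large modulus is an eigenvalue of $\mathcal A$ whenever
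\begin{equation}\label{eq:char}
\frac1{Z_0(s)}+\sum_j\frac{\beta_j^2\,(1-e_j(s))}{s^2+\lambda_j}=0 .
\end{equation}

\section{Unstable Modes of the Timoshenko Beam Model}\label{sec:unstable}

In this section, $\nu<\infty$ and $\nu'=\max\{\nu,3\}$.
The thickness $h>0$ is fixed, and constants may depend on it.
By~\eqref{eq:nu}, there are real numbers $\alpha_1,\dots,\alpha_L,\alpha'_0,\dots,\alpha'_L$, not all zero, such that
\begin{equation}\label{eq:alpha}
\Im\frac{P_l}{Z_0}(i\omega)=\alpha_l\omega^{-\nu}+O(\omega^{-\nu-2}),\qquad
\Im\frac{Q_l}{Z_0}(i\omega)=\alpha'_l\omega^{-\nu-2}+O(\omega^{-\nu-4})
\end{equation}
as $\omega\to+\infty$. Define
\begin{gather*}
\Theta_\sigma(n,k)=\sum_{l=1}^L\alpha_l\big(t_l(k)-t_l(n)\big)+(a-b)\sum_{l=0}^L\alpha_l't_l(k),\\
F_\sigma(n,k)=\sin^2(n\xi_0)\sin^2(k\xi_0)\,\Theta_\sigma(n,k).
\end{gather*}
The sign of $F_\sigma(n,k)$ indicates on which side of the crossing $\lambda_k^+=\lambda_n^-$ an unstable mode appears.

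\begin{lemma}\label{le:window}
For each $\tau>0$ there are $c_0,k_0>0$ with the following property.
Let $\sigma\in J$, $k\ge k_0$ and $\Delta=\lambda_k^+-\lambda_n^-$. If
\[
|F_\sigma(n,k)|\ge\tau,\qquad \Delta\,F_\sigma(n,k)<0,\qquad |\Delta|\le c_0k^{3-\nu'},
\]
then $\mathcal A$ has an unstable eigenvalue $s=i\omega_k^++O(k^{-3})$.
\end{lemma}

\begin{proof}
The subscripts $+$ and $-$ refer to the modes $(k,+)$ and $(n,-)$.
Since $|F_\sigma|\le C|\sin n\xi_0\sin k\xi_0|$, both sines are bounded away from zero.
Therefore $T_n,T_k\le C$ and $\beta_-^2\ge c$. Also, $|\Theta_\sigma|\ge\tau$.

Let $c_0\le1$, and write $s=i\sqrt{\lambda_k^+-\zeta}$ with $|\zeta|\le1$.
Then $s^2+\lambda_k^+=\zeta$, and $\Re s$ has the sign of $\Im\zeta$.
Proposition~\ref{pr:modes}(d) gives $\beta_+^2=O(k^{-2})$, $e_\pm=O(k^{-1})$, and $\beta_j^2e_j=O(k^{-3})$ for all $j$.
For large $k$, all the other frequencies are at distance at least $g$ from $|s|$.
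By (a), the sum of $|s^2+\lambda_j|^{-1}$ over these frequencies is bounded.
Let $\Phi$ be the left-hand side of~\eqref{eq:char} with the two selected modes omitted.
It is holomorphic in $\zeta$, and
\begin{equation}\label{eq:Phi}
|\Phi|\le C,\qquad \Im\Phi=O(k^{-3})\quad\text{for real }\zeta .
\end{equation}
For $\zeta\ne0,\Delta$, equation~\eqref{eq:char} is equivalent to
\[
\zeta\,V(\zeta)=\beta_+^2\Delta,\qquad V=\beta_+^2+\frac{\beta_-^2(1-e_-)+(\zeta-\Delta)\Phi}{1-e_+}.
\]

We have $V=\beta_-^2+O(k^{-1}+|\zeta|+|\Delta|)$.
Hence there is a fixed $\zeta_0>0$ such that $|V|\ge c$ on $|\zeta|\le\zeta_0$, provided that $c_0\le\zeta_0$ and $k$ is large.
On this disc, the map $\mathcal T=\beta_+^2\Delta/V$ satisfies $|\mathcal T|\le C|\Delta|k^{-2}$.
By Cauchy's estimate, for large $k$ it maps the disc $|\zeta|\le\zeta_0/2$ into itself with Lipschitz constant at most $1/2$.
Its fixed point satisfies $0<|\zeta_*|\le C|\Delta|k^{-2}<|\Delta|$, and so it gives an eigenvalue $s=i\omega_k^++O(k^{-3})$.

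To find the sign of $\Im\zeta_*$, evaluate $V$ at the real point $\zeta_1=\Re\zeta_*$.
There $s=i\omega$ with $\omega^2=\lambda_k^++O(1)$.
From~\eqref{eq:alpha} and (d),
\[
\Im e_\pm=O(k^{-\nu}),\qquad \Im(e_+-e_-)=\Theta_\sigma\omega^{-\nu}+O(k^{-\nu-2}),\qquad \Im(e_-\bar e_+)=O(k^{-\nu-1}).
\]
Together with~\eqref{eq:Phi}, this yields
\begin{align*}
|1-e_+|^2\,\Im V(\zeta_1)&=\beta_-^2\Im\big[(1-e_-)(1-\bar e_+)\big]+(\zeta_1-\Delta)\Im\big[\Phi(1-\bar e_+)\big]\\
&=\beta_-^2\Theta_\sigma\omega^{-\nu}+O(k^{-\nu-1})+O\big(|\Delta|(k^{-3}+k^{-\nu})\big).
\end{align*}
The last error term is $O(c_0k^{-\nu})$.
For small $c_0$ and large $k$, the sign of $\Im V(\zeta_1)$ is therefore that of $\Theta_\sigma$, which is opposite to the sign of $\Delta$.
Thus $\Im\mathcal T(\zeta_1)>0$.
Since $|\zeta_*-\mathcal T(\zeta_1)|\le\frac12|\Im\zeta_*|$, we conclude that $\Im\zeta_*>0$.
\end{proof}

\paragraph{Counting the crossings.}
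The function $F_\sigma$ is not identically zero.
Otherwise, $\sum_{l\ge1}\alpha_lt_l(n)$ would be independent of $n$.
The sequences $(\sin n\xi_l)_{n\ge1}$, $0\le l\le L$, are linearly independent, so all $\alpha_l$ would vanish, and then so would all $\alpha'_l$.

Moreover, $F_\sigma$ is a linear combination of a fixed finite set of distinct characters of $\mathbb Z^2$, with coefficients continuous in $\sigma$.
For an interval $I\subset J$ with middle half $I'$, let
\[
D_N=\{(n,k):\ N\le k<2N,\ n/k\in I'\}.
\]
The mean of a nontrivial character over $D_N$ tends to zero as $N\to\infty$.
Hence the mean of $F_\sigma^2$ tends to the sum of the squared moduli of the coefficients, which has a positive lower bound on $J$.
The functions $F_\sigma(n,k)$ are uniformly bounded and equicontinuous in $\sigma$.
It follows that there are $\tau,c_1>0$, independent of $I$, such that for every sufficiently short $I$ and all large $N$, at least $2c_1|I|N^2$ pairs in $D_N$ satisfy
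\begin{equation}\label{eq:good}
|F_\sigma(n,k)|\ge\tau\quad\text{for all }\sigma\in I .
\end{equation}

The set $D_N$ contains at most $4|I|N^2/M^2+2N/M$ pairs with $\gcd(n,k)=M$.
Hence at most $4|I|N^2/M_0+O(N\log N)$ pairs have $\gcd(n,k)>M_0$.
Fix $M_0>4/c_1$.
For large $N$, we obtain at least $c_1|I|N^2/M_0$ pairs that satisfy~\eqref{eq:good} and have distinct ratios $n/k$.
These ratios are at least $(2N)^{-2}$ apart.

For a pair in $D_N$ satisfying~\eqref{eq:good}, parts (c) and (d) of Proposition~\ref{pr:modes} give
\[
\Delta(\sigma)=(\sigma^2k^2-n^2)/a+O(1),\qquad \Delta'(\sigma)\asymp k^2\qquad(\sigma\in J).
\]
Thus $\Delta$ has a unique zero $\sigma_{nk}=n/k+O(N^{-2})$, and it lies in $I$.
Let $c_2>0$ be a small constant independent of $I$.
For the appropriate choice of sign, Lemma~\ref{le:window} applies throughout the interval $W_{nk}$ with center $\sigma_{nk}\pm2c_2k^{1-\nu'}$ and radius $c_2k^{1-\nu'}$.

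Consider the family of all intervals $W_{nk}$ obtained as $I$ and $N$ vary.
It contains finitely many intervals for each $k$.
The union of their interiors is dense in $J$.
At each point of $\limsup W_{nk}$, the set of points covered infinitely often, there are infinitely many unstable eigenvalues.

\paragraph{The size of the limit set.}
Put $t=2/(\nu'-1)$, and let $W_{nk}^*$ be the interval concentric with $W_{nk}$ of radius $(c_2k^{1-\nu'})^t=c_2^tk^{-2}$.
For given $I$ and large $N$, the intervals $W^*_{nk}$ with distinct ratios lie in $I$.
They have bounded overlap, because each lies within $O(N^{-2})$ of its ratio $n/k$.
So their union has measure at least $c|I|$, with $c$ independent of $I$ and $N$.
Consequently, $|I\cap\limsup W^*_{nk}|\ge c|I|$ for all short $I\subset J$.
By the Lebesgue density theorem, $\limsup W^*_{nk}$ has full measure in $J$.

If $\nu\le3$, then $W_{nk}^*=W_{nk}$.
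If $\nu\ge5$, we use the mass transference principle of Beresnevich and Velani~\cite[Theorem~2]{BV2006}:
\emph{let $0<t<1$ and $r_i\to0$; if the limsup set of the intervals with centers $x_i$ and radii $r_i^t$ has full measure in $\mathbb R$, then the limsup set of the intervals with centers $x_i$ and radii $r_i$ has infinite $t$-dimensional Hausdorff measure in every interval.}
To apply it, add to our family a sequence of intervals with centers outside $J$ and radii tending to zero, whose enlargements cover each point of $\mathbb R\setminus J$ infinitely often.
This does not change the limsup set in the interior of $J$.
We have proved the following result.

\begin{proposition}\label{pr:unstable}
Let $\nu<\infty$ and $h>0$.
The Timoshenko loop has an unstable eigenvalue for all $\sigma$ in an open dense subset of $J$.
The set of $\sigma\in J$ with infinitely many unstable eigenvalues has full measure if $\nu\le3$, and has Hausdorff dimension at least $2/(\nu-1)$ if $\nu\ge5$.
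\end{proposition}

\section{Stability Criterion in the Frequency Domain}\label{sec:criterion}

This section applies to either beam model, with all parameters fixed.
Let $\eta_j$ be real numbers such that
\begin{equation}\label{eq:eta}
|\eta_j|\le\tfrac12,\qquad (\eta_j\beta_j\omega_j)\in\ell^2,\qquad \sum_j\eta_j\beta_j^2=0 .
\end{equation}
Introduce the bounded functionals
\[
\tilde w=w_0-\sum_j\eta_j\beta_jq_j,\qquad \tilde v=v-\sum_j\eta_j\beta_jp_j,\qquad
\Lambda\phi=\sum_j\eta_j\beta_j\big((\varkappa-m\lambda_j)q_j+dp_j\big),
\]
the modified input $\tilde u=u-\Lambda\phi$, and the equivalent Hilbert norm
\[
\|\phi\|_*^2=\sum_j(1-\eta_j)(\lambda_j|q_j|^2+|p_j|^2)+m|\tilde v|^2+\varkappa|\tilde w|^2 .
\]
On $D(A)$ we have $\tilde v=\sum(1-\eta_j)\beta_jp_j$.
By the last condition in~\eqref{eq:eta}, the equation $\dot\phi=A\phi+Bu$ gives $\dot{\tilde w}=\tilde v$ and $m\dot{\tilde v}=\tilde u-f-d\tilde v-\varkappa\tilde w$.
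The terms containing $f$ therefore cancel in the energy balance:
\begin{equation}\label{eq:passive}
\Re\langle A\phi+Bu,\phi\rangle_*=-d|\tilde v|^2+\Re\big(\tilde u\,\overline{\tilde v}\big),\qquad\phi\in D(A),\ u\in\mathbb C .
\end{equation}
For a solution of $(s-\mathcal A)(\phi,z)=(\phi^0,z^0)$, the same relations become
\begin{equation}\label{eq:ftilde}
s\tilde w=\tilde v+\tilde w^0,\qquad f=\tilde u-(ms+d)\tilde v-\varkappa\tilde w+m\tilde v^0 .
\end{equation}

Suppose now that, for some $R\ge\|A_c\|+1$, every such solution satisfies
\begin{equation}\label{eq:key}
|\tilde u|\le\frac d2\,|\tilde v|+\frac{CX}{|s|}\qquad\text{whenever }\Re s\ge0,\ |s|\ge R .
\end{equation}
For an eigenvector with $s$ in this region, \eqref{eq:passive} and~\eqref{eq:key} give $\Re s\,\|\phi\|_*^2+\frac d2|\tilde v|^2\le0$.
If $\Re s>0$, then $\phi=0$. Hence $z=0$, which is impossible.
If $\Re s=0$, then $\tilde v=\tilde u=\tilde w=f=0$.
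When the $\lambda_j$ are distinct, at most one $q_j$ can be nonzero by~\eqref{eq:res1}, and $\tilde w=0$ again forces $\phi=0$.

Assume, in addition to~\eqref{eq:key}, that $\mathcal A$ has no eigenvalue with $\Re s\ge0$.
We show that its semigroup is bounded.
By~\eqref{eq:passive}, the operator $A_*=A+B\Lambda$ generates a contraction semigroup for $\|\cdot\|_*$.
For $\Re s>0$, the solution of the resolvent equation is
\[
\phi=(s-A_*)^{-1}\phi^0+(s-A_*)^{-1}B\tilde u .
\]
Write $\tilde v=\tilde v_1+\tilde v_2$ accordingly.
By~\eqref{eq:passive}, $|\tilde v_2|\le|\tilde u|/d$, and $\tilde v_1$ is the Laplace transform of a function whose $L^2(0,\infty)$ norm is at most $\|\phi^0\|_*/\sqrt{2d}$.
Use~\eqref{eq:key} for $|s|\ge R$ and the boundedness of the resolvent on the remaining half-disc. This gives
\[
|\tilde u(s)|\le d\,|\tilde v_1(s)|+\frac{CX}{1+|s|},\qquad\Re s>0 .
\]
Thus the holomorphic function $\tilde u(s)$ has Hardy $H^2$ norm at most $CX$.
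For large $\Re s$, it is the Laplace transform of the signal $\tilde u(t)$ along the trajectory starting at $(\phi^0,z^0)$.
The Paley--Wiener theorem yields $\|\tilde u\|_{L^2(0,\infty)}\le CX$.
For classical solutions, \eqref{eq:passive} implies $\frac{\rm d}{{\rm d}t}\|\phi\|_*^2\le|\tilde u|^2/(2d)$, so $\|\phi(t)\|\le CX$.

If $z$ is an eigenvector of $A_c$ with $C_cz=0$, then $(0,z)$ is an eigenvector of $\mathcal A$.
Hence $(C_c,A_c)$ is detectable, and $A_c-K_cC_c$ is Hurwitz for some $K_c$.
Equation~\eqref{eq:z1} can be written as
\[
\dot z_1=(A_c-K_cC_c)(z_1+\Pi\phi)+(K_c-\Pi B)(\tilde u+\Lambda\phi).
\]
The forcing is the sum of a bounded term and a square integrable term, so $|z_1(t)|\le CX$.
By density, the semigroup is bounded.
A bounded $C_0$-semigroup whose generator has no spectrum on the imaginary axis tends strongly to zero~\cite{AB1988,LV1988}.
We arrive at the following criterion.

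\begin{proposition}\label{pr:criterion}
Let~\eqref{eq:eta} and~\eqref{eq:key} hold.
Then $\mathcal A$ has no unstable eigenvalue with $|s|\ge R$.
If the $\lambda_j$ are distinct, it has no imaginary eigenvalue with $|s|\ge R$ either.
If, furthermore, it has no eigenvalue with $\Re s\ge0$ and $|s|\le R$, then the loop is asymptotically stable.
\end{proposition}

\section{Stability of the Slender Timoshenko Beam Model}\label{sec:stable}

Let $5\le\nu\le\infty$.
We verify~\eqref{eq:key} with constants uniform in $\sigma\in J$ and $h\le h_1$, and write $r=|s|$.
Note that~\eqref{eq:A} and Proposition~\ref{pr:modes}(a) imply $T_n\le Cn^{3/2}\le C\omega_j^{3/2}$.

\paragraph{Choice of the weights.}
Let $G$ be one of the functions $(P_l/Z_0)\ev$, $(Q_l/Z_0)\ev$.
It is even, real on the imaginary axis, and $O(s^{-4})$ at infinity.
For a large constant $R_0>2$, put
\[
\eta_j=e_j\ev(i\omega_j)\qquad\text{if }\omega_j>R_0 .
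\]
Then $|\eta_j|\le CT_n(1+|\mu_j|)\lambda_j^{-2}$. By (b),
\[
|\eta_j|\le C\omega_j^{-1/2},\qquad|\eta_j\beta_j|\le C\omega_j^{-3},\qquad\sum_{\omega_j>R_0}|\eta_j|\beta_j^2\le CR_0^{-2}.
\]
Set the remaining weights equal to zero, except for $\eta_1^-$, which is chosen so that $\sum\eta_j\beta_j^2=0$.
Here $\omega_1^-\le\sqrt2$ and $(\beta_1^-)^2\ge\pi^{-1}\sin^2\xi_0$.
Thus~\eqref{eq:eta} holds once $R_0$ is large enough. We fix such an $R_0$, larger than the moduli of all poles of the functions $G$.

\paragraph{The even part of the controller.}
The function $s^2G(s)$ is a holomorphic, hence Lipschitz, function of $s^{-2}$ for $r\ge R_0$.
For $\omega_j>R_0$, this gives $s^2G(s)+\lambda_jG(i\omega_j)=O(|s^{-2}+\lambda_j^{-1}|)$.
Consequently, for $r\ge2R_0$,
\begin{equation}\label{eq:even}
e_j\ev(s)-\eta_j=(s^2+\lambda_j)\Big[-\frac{\eta_j}{s^2}+O\Big(\frac{T_n(1+|\mu_j|)}{\lambda_j\,r^4}\Big)\Big].
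\end{equation}
Relation~\eqref{eq:even} also holds for $\omega_j\le R_0$, because then $\lambda_j$, $\mu_j$, $T_n$ are bounded and $e_j\ev=O(r^{-4})$.

Consider a solution of the resolvent equation, and set
\[
H=\sum_j\eta_j\beta_jq_j=w_0-\tilde w,\qquad H^0=\sum_j\eta_j\beta_jq_j^0,\qquad H^1=\sum_j\eta_j\beta_jp_j^0 .
\]
By~\eqref{eq:res1} and~\eqref{eq:eta}, $\Lambda\phi=ZH-(ms+d)H^0-mH^1$.
Multiply~\eqref{eq:even} by $\beta_jq_j$ and sum over $j$. Using~\eqref{eq:res1} and (b), we find
\[
\sum_je_j\ev\beta_jq_j=H-s^{-2}(sH^0+H^1)+O\big(r^{-4}(|f|+rX)\big).
\]
Substitute this into~\eqref{eq:res2}.
Since $Z_0+P_0=Z$ and $Z_0s^{-2}=m+d/s+O(r^{-2})$, the terms containing $H,H^0,H^1$ add up to $\Lambda\phi+O(X/r)$.
We obtain
\begin{equation}\label{eq:reduced}
\tilde u=P_0\tilde w+Z_0\sum_je_j\od\beta_jq_j+O\big(r^{-2}|f|+X/r\big).
\end{equation}

\paragraph{The odd part of the controller.}
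If $\nu=\infty$, the sum in~\eqref{eq:reduced} vanishes. Otherwise, \eqref{eq:nu} gives
\[
|Z_0e_j\od|\le Cr^{2-\nu}\,T_n\,(1+|\mu_j|r^{-2}).
\]
Call a mode \emph{far} if $|\omega_j-r|\ge g$, and \emph{near} otherwise.
For far modes, we have $|s^2+\lambda_j|\ge|\omega_j-r|(\omega_j+r)$ and $\lambda_j\le Cr|s^2+\lambda_j|$.
Also, $\sum_{\rm far}|\omega_j-r|^{-2}\le C$ by (a).
Using~\eqref{eq:res1}, (b) and the Cauchy--Schwarz inequality, we get
\begin{equation}\label{eq:far}
\begin{aligned}
\sum_{\rm far}T_n\Big(1+\frac{|\mu_j|}{r^2}\Big)|\beta_jq_j|
&\le|f|\sum_{\rm far}\Big(\frac{\theta_j}{|\omega_j-r|^2}+\frac{C\theta_j|\mu_j|}{r\lambda_j}\Big)+C\sum_{\rm far}\frac{\omega_j|q_j^0|+|p_j^0|}{|\omega_j-r|}\\
&\le C(|f|+X).
\end{aligned}
\end{equation}
The far modes thus contribute $O(r^{-3}(|f|+X))$ to~\eqref{eq:reduced}.

Each branch has at most one near mode.
For such a mode, $|\mu_j|\le Cr^2$, so $|Z_0e_j\od|\le Cr^{2-\nu}T_n\le Cr^{-3/2}$.
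If there is exactly one near mode $j$, then the identity $\tilde w=\sum(1-\eta_{j'})\beta_{j'}q_{j'}$ and~\eqref{eq:far} give $|\beta_jq_j|\le C(|\tilde w|+|f|+X)$.

Suppose that there are two near modes, $(n,-)$ and $(k,+)$, with different frequencies.
Denote them by $j$ and $j'$ so that $|s^2+\lambda_{j'}|\ge\frac12|\lambda_k^+-\lambda_n^-|$.
Estimating $q_{j'}$ from~\eqref{eq:res1} and $q_j$ from the identity for $\tilde w$, we have
\[
|\beta_{j'}q_{j'}|\le\frac{C(|f|+X)}{r\,|\omega_k^+-\omega_n^-|},\qquad
|\beta_jq_j|\le C\big(|\tilde w|+|f|+X+|\beta_{j'}q_{j'}|\big).
\]
Altogether, the sum in~\eqref{eq:reduced}, including the factor $Z_0$, is bounded by
\begin{equation}\label{eq:odd}
Cr^{-3/2}\big(|\tilde w|+|f|+X\big)+\frac{C(T_n+T_k)\,r^{2-\nu}}{|\omega_k^+-\omega_n^-|}\cdot\frac{|f|+X}r ,
\end{equation}
where the last term is present only if there are two near modes.

For a large constant $R$, call a pair $(n,k)$ \emph{resonant} if
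\begin{equation}\label{eq:resonant}
|\omega_k^+-\omega_n^-|<\min\big\{2g,\ R\,(T_n+T_k)(\omega_k^+)^{2-\nu}\big\}.
\end{equation}
For $\nu=\infty$, no pair is called resonant.
Let $r\ge R$, and suppose that the near modes do not form a resonant pair.
Then~\eqref{eq:reduced} and~\eqref{eq:odd} yield
\[
|\tilde u|\le Cr^{-1}\big(|\tilde w|+R^{-1/2}|f|+X\big),
\]
with $C$ independent of $R$.
By~\eqref{eq:ftilde}, $r|\tilde w|\le|\tilde v|+CX$ and $|f|\le|\tilde u|+Cr|\tilde v|+CX$. Therefore
\[
|\tilde u|\le CR^{-1/2}\big(|\tilde u|+|\tilde v|\big)+CX/r .
\]
We now fix $R$ large enough, independently of $h$ and $\sigma$.
Then~\eqref{eq:key} holds whenever there are no resonant pairs.
If there are only finitely many, it holds with a larger radius.
In the latter case, Proposition~\ref{pr:criterion} and the compactness of the resolvent show that the number of unstable eigenvalues is finite.

\paragraph{Low frequencies.}
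Assume that the Euler--Bernoulli loop is asymptotically stable.
We claim that, for small $h$ and all $\sigma\in J$, the Timoshenko loop has no eigenvalue in the half-disc $\Re s\ge0$, $|s|\le R$.

Suppose that such eigenvalues exist along a sequence $h\to0$.
Choose $N$ with $3gN\ge2R$.
For small $h$, all modes other than $(1,-),\dots,(N,-)$ have $\omega_j\ge2R$.
The corresponding components of the eigenvector are $q_j=\beta_jf/(s^2+\lambda_j)$.
Hence the finite-dimensional vector $(q_1^-,\dots,q_N^-,f,z)$ is nonzero.
Normalize it, and pass to a subsequence along which this vector and $s$ converge.
By (b), the terms of the series for $y$ are bounded by $Cn^{-2}$.
By (e) and dominated convergence, we can pass to the limit in the equations
\[
(s^2+\lambda_n^-)q_n^-=\beta_n^-f,\qquad f+Z(s)w_0=C_cz,\qquad sz=A_cz+B_cy .
\]
The limit is a nonzero eigenvector of the Euler--Bernoulli loop with $\Re s\ge0$.
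This contradiction proves the claim.

By Proposition~\ref{pr:criterion}, for small $h$ the Timoshenko loop is therefore asymptotically stable if there is no resonant pair and the $\lambda_j$ are distinct.
For $\nu<\infty$, the first condition implies the second.
For $\nu=\infty$, there are no unstable eigenvalues at all, and only the crossings $\lambda_k^+=\lambda_n^-$ have to be excluded.
By (c), each crossing occurs for at most one value of $\sigma$.

\paragraph{The resonant parameters.}
Let $\nu<\infty$ and $\Omega_k=(k+1/h)/h$.
By (a) and (c), $\omega_k^+\asymp\Omega_k$ and $\partial_\sigma(\omega_k^+-\omega_n^-)\ge c\,\Omega_k$ on $J$.
The set of $\sigma\in J$ satisfying~\eqref{eq:resonant} thus lies in an interval $I_{nk}$ with
\[
|I_{nk}|\le C(T_n+T_k)\,\Omega_k^{1-\nu}.
\]
By (a), we can take $I_{nk}$ empty unless $n\le C(k+1/h)$.
Group the indices by the condition $N\le k+1/h<2N$, where $N=1/h,2/h,4/h,\dots$
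Since $T_n\ge1$, assumption~\eqref{eq:A} gives, for $0<t\le1$,
\[
\sum_{n,k}|I_{nk}|^t\le C_\epsilon\sum_NN^{2+\epsilon}(N/h)^{t(1-\nu)} .
\]
For $t=1$ and $\epsilon<1$, the right-hand side is $O(h^{2\nu-4-\epsilon})$.
For $t>2/(\nu-1)$ and small $\epsilon$, it is finite, so $\limsup I_{nk}$ has zero $t$-dimensional Hausdorff measure.
As $h_1$ is arbitrary, we have proved the following result.

\begin{proposition}\label{pr:stable}
Let $5\le\nu\le\infty$.
\begin{enumerate}
\item[\rm(a)] If $\nu<\infty$ and $h>0$, the set of $\sigma\in J$ with infinitely many unstable eigenvalues has Hausdorff dimension at most $2/(\nu-1)$.
\item[\rm(b)] Let the Euler--Bernoulli loop be asymptotically stable, and let $h$ be small enough.
If $\nu<\infty$, the Timoshenko loop is asymptotically stable for all $\sigma\in J$ outside a set of measure $O(h^{2\nu-4-\epsilon})$, for every $\epsilon>0$.
If $\nu=\infty$, it has no unstable eigenvalues for any $\sigma\in J$ and is asymptotically stable outside a countable set.
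\end{enumerate}
\end{proposition}

\section{Comparative Analysis of the Two Closed-Loop Models}\label{sec:compare}

For $h>0$, denote by $\mathcal S_h$ the set of $\sigma>1$ for which the Timoshenko loop is asymptotically stable.
Denote by $\mathcal U_h$ the set of $\sigma>1$ for which it has an unstable eigenvalue, and by $\mathcal U_h^\infty$ the set for which it has infinitely many.
Since the interval $J$ was arbitrary, Propositions~\ref{pr:unstable} and~\ref{pr:stable} together prove the main result.

\begin{theorem}\label{th:main}
Consider the beam~\eqref{eq:TB} with $m,d,\varkappa>0$, with the pure-shear mode removed, and with actuator and sensor positions satisfying~\eqref{eq:A}.
Let~\eqref{eq:ctrl} be any controller, let $\nu$ be its index~\eqref{eq:nu}, and let $J\subset(1,\infty)$ be a compact interval.
\begin{enumerate}
\item If $\nu\le3$, then for every $h>0$ the set $\mathcal U_h$ contains an open dense subset of $(1,\infty)$, and $\mathcal U_h^\infty$ has full Lebesgue measure.
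\item If $5\le\nu<\infty$, then for every $h>0$ the set $\mathcal U_h$ contains an open dense subset of $(1,\infty)$, and
\[
\dim_H\mathcal U_h^\infty=\frac2{\nu-1}.
\]
If, in addition, the Euler--Bernoulli loop is asymptotically stable, then for every $\epsilon>0$ the set $J\setminus\mathcal S_h$ is contained in a set of measure $O(h^{2\nu-4-\epsilon})$ as $h\to0$.
\item If $\nu=\infty$ and the Euler--Bernoulli loop is asymptotically stable, then for all sufficiently small $h$ the set $J\cap\mathcal U_h$ is empty and $J\setminus\mathcal S_h$ is at most countable.
\end{enumerate}
\end{theorem}

In particular, a controller can stabilize the Timoshenko beam on a whole interval of $\sigma$ only if $\nu=\infty$.
Every controller that uses only the displacement at the actuator has $\nu=\infty$.
In contrast, a stable controller with a nonzero transfer function that does not use this signal always has $\nu<\infty$.
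Indeed, in that case $Z_0=Z$, and an even strictly proper rational function without poles in $\Re s\ge0$ is zero.

We now show that the first two cases occur for stabilizing Euler--Bernoulli designs, already with the collocated curvature output of~\cite{ZK2025}.
Let $L=0$, $P_0=0$ and $Q_0=\gamma/D$, where $D$ is a real Hurwitz polynomial of degree $\varrho\ge1$.
We take a minimal realization in which the real gain $\gamma$ enters only as a factor of $C_c$.
The two highest coefficients of the Hurwitz polynomial $ZD$ are nonzero.
Hence the expansion of $s^2/(ZD)$ at infinity begins with nonzero multiples of $s^{-\varrho}$ and $s^{-\varrho-1}$.
For $\gamma\ne0$, it follows that $\nu=\varrho$ if $\varrho$ is odd, and $\nu=\varrho+1$ if $\varrho$ is even.

For the Euler--Bernoulli model, we apply Proposition~\ref{pr:criterion} with all $\eta_j=0$ and $R=\|A_c\|+1$.
Choose $\omega=\pm is$ with $\Re\omega\ge0$.
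Then $s^2+n^4=(n^2-\omega)(n^2+\omega)$ and $|n^2+\omega|\ge\max\{n^2,|s|\}$. By~\eqref{eq:res1},
\[
w''(\xi_0)+\omega w_0=-\sum_n\frac{\beta_n(\beta_nf+sq_n^0+p_n^0)}{n^2+\omega}=O(|f|+X).
\]
Together with~\eqref{eq:ftilde} and $Q_0=O(|\gamma|/|s|)$, this gives
\[
|u|\le C|\gamma|\,\big(|u|+|v|+X/|s|\big),\qquad |s|\ge R .
\]
Thus~\eqref{eq:key} holds for small $\gamma$.

For $\gamma=0$, the operator $\mathcal A$ has no eigenvalue with $\Re s\ge0$.
Indeed, $A_c$ is Hurwitz, $A$ is invertible, and the energy argument following~\eqref{eq:key} excludes nonzero eigenvalues of $A$ in this half-plane.
Since $\gamma$ enters $\mathcal A$ through a bounded perturbation, the half-disc $\Re s\ge0$, $|s|\le R$ remains in the resolvent set for small $\gamma$.
Proposition~\ref{pr:criterion} now gives the following statement, which is summarized in Table~\ref{tab:filters}.

\begin{corollary}\label{co:filter}
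Let $\xi_0/\pi$ be irrational, and let the curvature at $\xi_0$ be fed back through a minimal realization of $\gamma/D(s)$, where $D$ is a real Hurwitz polynomial of degree $\varrho\ge1$.
For all sufficiently small real $\gamma\ne0$, the Euler--Bernoulli loop is asymptotically stable.
The Timoshenko loop falls under case~1 of Theorem~\ref{th:main} if $\varrho\le3$, and under case~2 if $\varrho\ge4$.
\end{corollary}

\begin{table}[!ht]
\centering
\caption{Curvature feedback with a small gain through an all-pole filter of order $\varrho$.}\label{tab:filters}
\smallskip
\begin{tabular}{|c|c||c|c|c|}\hline
$\varrho$ & $\nu$ & Euler--Bernoulli loop & measure of $J\setminus\mathcal S_h$ & $\dim_H\mathcal U_h^\infty$\\ \hline
$1$ & $1$ & stable & $|J|$ & $1$\\
$2,\,3$ & $3$ & stable & $|J|$ & $1$\\
$4,\,5$ & $5$ & stable & $O(h^{6-\epsilon})$ & $1/2$\\
$6,\,7$ & $7$ & stable & $O(h^{10-\epsilon})$ & $1/3$\\ \hline
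\end{tabular}
\end{table}

The order $\varrho=2$ includes the filter used in positive position feedback~\cite{FC1990}.
The classical robustness of that scheme requires the sensor to be dual to the actuator.
A curvature sensor and a force actuator are not dual, even when they are placed at the same point.

\section{Conclusion}

For a simply supported beam that is damped only at its actuator, agreement of the two models at low frequencies does not decide closed-loop stability.
Under condition~\eqref{eq:A}, the missing information for a finite-dimensional strictly proper controller is the index $\nu$.
A stabilizing Euler--Bernoulli design works on a slender Timoshenko beam for most wave speed ratios in a compact range exactly when $\nu\ge5$.
It works for all but countably many of them exactly when $\nu=\infty$.
By~\eqref{eq:nu}, a sufficient rule for $\nu\ge5$ is relative degree at least four in each curvature channel and at least two in each non-collocated displacement channel.

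The theorem describes sets of parameters and in general does not decide stability at a prescribed value of $\sigma$.
The threshold and the Hausdorff dimension are sharp, but we do not claim that the exponent $2\nu-4$ is optimal.
The unstable modes constructed here lie above the cutoff frequency $(ab)^{-1/2}$ and grow slowly, so distributed material damping, which is absent from the model, can be expected to suppress them.
The least amount of damping that does so, and the extension to other supports and to several actuators, remain to be determined.

\end{document}
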